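# Hybrid Feedback for Autonomous Navigation among Separated Moving Convex Obstacles under an Order-Optimal Speed Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a ball-shaped robot of unit maximal speed in $\mathbb R^n$, $n\ge2$, among unknown compact convex obstacles that move and deform at speed at most $V$. The obstacles have diameter at most $D$. They stay at least $\sigma$ from one another and $\sigma/2$ from the target, where $\sigma$ exceeds the diameter of the robot with its safety margin. We construct a hybrid feedback that is tuned from these bounds and measures only the position and the nearest obstacle point. It is safe, Zeno-free and globally asymptotically stabilizing whenever $V<\sigma/(50(D+\sigma))$. This order is optimal: in the plane, if $V>4\sigma/(D+\sigma)$, finitely many obstacles defeat any deterministic causal controller. We also determine the leading constant for keeping the robot safe and bounded. For deterministic controllers with sensing range $\sigma/2$, and with countably many obstacles allowed, the critical speed is $(1+o(1))\sigma/D$ as $D/\sigma\to\infty$. The same constant governs global asymptotic stabilization if the obstacles avoid a sufficiently large ball around the target.

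## I. Introduction

Steering a robot to a target among obstacles that it discovers on the way is a basic problem of feedback control. Artificial potential fields [1] give simple controllers, but may trap the robot. Navigation functions [2] and separating hyperplanes [3] remove the traps under geometric conditions. Their convergence is only almost global, because of a topological obstruction to continuous feedback [2].

Hybrid feedback overcomes this obstruction. Global stabilization among ellipsoids was obtained in [4]. Sawant, Berkane, Polushin and Tayebi [5, Theorem 1] treated arbitrary separated convex obstacles in the plane. Their controller is safe and converges outside a null set from which Zeno solutions may start. It becomes global when flows are given priority over jumps. Sawant, Polushin and Tayebi later treated planar non-convex obstacles [6] and convex obstacles in every dimension [7]. Unicycles with visual feedback are considered in [8]. In all of these results the obstacles are at rest.

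Moving obstacles can be avoided by using their velocities, as in [9]. Convergence is harder, because the obstacles may carry the robot away faster than it passes them. The closest convergence results are those of Matveev, Hoy and Savkin [10] and of Wang, Matveev and Savkin [11]. They allow moving and deforming obstacles in the plane, and give sufficient conditions on motion and spacing for particular navigation laws. We know of no earlier result that covers arbitrary moving convex obstacles in every dimension under a speed condition matched by an impossibility theorem.

This paper extends the main theorem of [5], and its $n$-dimensional successor [7], to that setting. Let $D$ bound the obstacle diameters, let $\sigma$ be their separation, and let $V$ be the ratio of obstacle speed to robot speed. The robot must fit between the obstacles, and the target must stay $\sigma/2$ away from them. Our contributions are the following.

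1. *Global asymptotic stability among moving obstacles:* The condition $V<\sigma/(50(D+\sigma))$ suffices, with no exceptional initial states and no priority rule (Theorem 1). It does not involve the dimension, the number of obstacles, or how tightly the robot fits between them.
2. *Optimal order:* In the plane, no deterministic causal controller tolerates $V>4\sigma/(D+\sigma)$, even if it sees the whole scene and the obstacles are finite in number (Corollary 1).
3. *Sharp constant away from the target:* For fixed $\delta\in(0,1/2]$ and large $D/\sigma$, the condition $V<(1-\delta)\sigma/D$ gives ultimate boundedness. It gives global asymptotic stability if a ball of radius $33D^2/(\delta\sigma)$ around the target stays free (Theorem 2). If $V>\sigma/(D-\sigma)$, countably many translating disks defeat every deterministic controller with the same sensing range (Theorem 3).
4. *Nearest-point sensing and continuous inputs:* No obstacle velocity is measured or estimated. A first-order filter makes the input Lipschitz continuous without reducing the admissible speed (Proposition 1).

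Several ingredients are borrowed. Alternating between approaching the target and following a boundary goes back to the bug algorithms [12], and we use the hybrid formulation of [5]–[7]. Confining each maneuver to a plane through the target is an idea of [7]. Placing thin obstacles in front of a deterministic robot is the classical adversary argument for static scenes [13], [14]. The new steps are a time bound for going around a deforming convex section, a change of plane that yields the sharp constant, and a trap made of finitely many recirculating obstacles.

Sections II and III give the preliminaries and the problem. Section IV defines the controller, and Section V states its guarantees. Section VI contains the impossibility results, Section VII discusses implementation, and Section VIII concludes. The main proofs are in the Appendix.

## II. Notations and Preliminaries

### A. Notations

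We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\hat x=x/\|x\|$ for $x\ne0$. The closed ball of radius $r$ about $q$ is $\mathcal B_r(q)$, and the dilation of a set is $\mathcal D_r(\mathcal O)=\mathcal O+\mathcal B_r(0)$. A time-varying set has *speed at most $V$* if
$$\mathcal O(t')\subset\mathcal D_{V|t-t'|}(\mathcal O(t))\qquad\text{for all }t,t'\ge0 .$$
This covers translation, rotation and deformation.

### B. Projection maps

Let $\mathcal O(t)$ be nonempty, compact and convex. For $x\notin\mathcal O(t)$, let $p(t,x)$ be the nearest point of $\mathcal O(t)$, and put $d=\|x-p\|$ and $\nu=(x-p)/d$. It is standard that $\nu=\nabla_xd$. It is also an outer normal to $\mathcal O(t)$ at $p$ and to $\mathcal D_d(\mathcal O(t))$ at $x$.

**Lemma 1.** Suppose that $\mathcal O(t)$ has speed at most $V$. Let $d,\nu$ and $d',\nu'$ be the values at exterior points $(t,x)$ and $(t',x')$. Then
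$$\langle\nu,x-q\rangle\ge d-V|t-t'|\qquad\text{for all }q\in\mathcal O(t'),\tag{1}$$
$$\|d\nu-d'\nu'\|\le\|x-x'\|+\sqrt{(d+d')V|t-t'|}.\tag{2}$$
Along a Lipschitz curve outside the set, $d$ is Lipschitz and
$$|\dot d-\langle\nu,\dot x\rangle|\le V\quad\text{almost everywhere}.\tag{3}$$

*Proof.* See Appendix A.

### C. Hybrid system framework

We use the solution concept of [15]. The state follows a differential equation in a flow set $\mathcal F$ and may be reset in a jump set $\mathcal J$. Where the two sets overlap, either behavior is allowed, and our guarantees apply to every solution. Jumps never change the position, so we write it as $x(t)$.

## III. Problem Formulation

The center of the robot obeys
$$\dot x=u,\qquad \|u\|\le1,\qquad x\in\mathbb R^n,\quad n\ge2.$$
The target is the origin, and $r_a>0$ is the radius of the robot plus its safety margin. The obstacles form a nonempty, finite or countable family of nonempty compact convex sets $\mathcal O_i(t)$.

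**Assumption 1.** There is $\sigma>2r_a$ such that, at all times, distinct obstacles are at least $\sigma$ apart and every obstacle is at least $\sigma/2$ from the origin.

**Assumption 2.** Every obstacle has diameter at most $D$ at all times, and speed at most $V$.

An environment that satisfies both assumptions is *admissible*. Every obstacle arrangement of [5] is admissible with $V=0$.

From now on, $d(t,x)$ is the distance to the union of the obstacles. Where $0<d<\sigma/2$, the nearest obstacle is unique and locally constant, and $p,\nu$ refer to it. Assumption 1 also gives
$$\|x\|\ge\sigma/2-d(t,x).\tag{4}$$

A trajectory is *safe* if $d(t,x(t))\ge r_a$ for all $t$. We seek a feedback that ensures safety and global asymptotic stability of the origin in every admissible environment. It may use the constants $r_a,\sigma,D,V$, the position $x$, and the point $p$ when $d<\sigma/2$. The assumptions are invariant under time shifts, so we start at $t=0$.

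## IV. Hybrid Control for Obstacle Avoidance

In the *move-to-target* mode ($m=0$), the robot approaches the target and deflects around obstacles that it meets obliquely. When it meets an obstacle nearly head-on, it selects a plane and goes around the obstacle in the *obstacle-avoidance* mode ($m=1$). It stops doing so once it is closer to the target by a fixed amount. An optional *traversal* mode ($m=2$) precedes the avoidance and allows one change of plane.

The controller stores $m$, an orthonormal pair $(e,a)$, a distance $\ell\ge0$ and a timer $s\ge0$. The full state is $\xi=(t,x,m,e,a,\ell,s)$, with $d(t,x)>0$. The projection onto the stored plane and the quarter turn in it are
$$P=ee^\top+aa^\top,\qquad J=ae^\top-ea^\top .$$
The parameters are an entry mode $\bar m\in\{1,2\}$ and positive numbers $\epsilon,\mu,\beta,g,T$. With $\rho_k=\sigma/2-k\epsilon$, we always require
$$\rho_3\ge r_a,\qquad V<\mu,\qquad 2\mu<\beta\le1.\tag{5}$$
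The first condition holds for all small $\epsilon$. By (4), both $\nu$ and $\hat x$ are defined when $d\le\rho_1$.

### A. Geometric construction of the flow and jump sets

In the move-to-target mode, the sets are
$$\mathcal F_0=\{d\ge\rho_2\}\cup\{d\le\rho_2,\ \|\nu-\hat x\|\ge\beta\},\qquad
\mathcal J_{\rm hit}=\{d\le\rho_2,\ \|\nu-\hat x\|\le\beta\}.$$
In the other two modes, the flow sets are
$$\mathcal F_1=\{d\le\rho_1,\ \|x\|\ge\ell-g,\ s\le T,\ \|P\nu\|\ge2\mu\},\qquad
\mathcal F_2=\mathcal F_1\cap\{\|\nu-\hat x\|\le2\beta\}.$$
For $m\in\{1,2\}$, the set $\mathcal J_{\rm exit}$ consists of the states at which the four inequalities defining $\mathcal F_1$ do not all hold strictly. For $m=2$ there is the additional jump set
$$\mathcal J_{\rm turn}=\{d\le\rho_1,\ \|\nu-\hat x\|\ge2\beta\}.$$
The sets $\mathcal F$ and $\mathcal J$ are the unions of these sets, each taken in its own modes.

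### B. Hybrid control input

Let $\kappa(d)=\min\{1,\max\{0,(\rho_2-d)/\epsilon\}\}$. For $m=0$, set
$$u=-(1-\kappa)\frac{x}{\max\{\|x\|,\epsilon\}}+\kappa\,\frac{\nu-\hat x}{\max\{\|\nu-\hat x\|,\beta\}},\tag{6}$$
where the second term is zero if $\kappa=0$. For $m\in\{1,2\}$, set
$$u=c\,JN+\frac{(2\kappa-1)\mu}{\|P\nu\|}N,\qquad N=\frac{P\nu}{\|P\nu\|},\qquad c=\sqrt{1-\frac{\mu^2}{\|P\nu\|^2}}.\tag{7}$$
Both inputs have norm at most one. The input (7) lies in the stored plane and satisfies
$$\langle\nu,u\rangle=(2\kappa-1)\mu.\tag{8}$$
During flows $m,e,a,\ell$ are constant. The timer obeys $\dot s=1$ if $m\ne0$, and $\dot s=0$ otherwise.

### C. Mode selection map

Consider the nonempty set of frames
$$\mathcal E=\{(\hat x,a):\ \|a\|=1,\ a\perp x,\ \nu\in\operatorname{span}\{x,a\},\ \langle a,\nu\rangle\ge0\}.$$
There are three kinds of jumps. Variables that are not listed keep their values.

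- A *hit*, from $\mathcal J_{\rm hit}$, sets $m^+=\bar m$, $(e,a)^+\in\mathcal E$, $\ell^+=\|x\|$ and $s^+=0$.
- A *turn*, from $\mathcal J_{\rm turn}$, sets $m^+=1$ and $(e,a)^+\in\mathcal E$.
- An *exit*, from $\mathcal J_{\rm exit}$, sets $m^+=0$.

If both a turn and an exit are enabled, either may occur.

## V. Forward Invariance and Stability Analysis

Let $\mathcal K=\{\xi:d\ge r_a\}$ and $\mathcal A=\{\xi:x=0\}$. Safety requires no relation between the speed and the size of the obstacles.

**Lemma 2 (Safety).** Suppose that the environment is admissible and (5) holds. Every maximal solution from $\mathcal K$ is defined for all $t\ge0$ and satisfies
$$d(t,x(t))\ge\min\{\rho_3,\ d(0,x(0))+(\mu-V)t\}.\tag{9}$$
There is $\tau_0>0$, depending only on the constants and parameters, such that at most three jumps occur in any time interval of length $\tau_0$. After a hit with $d\ge\rho_3$, one has $d\in[\rho_3,\rho_2]$ until the next exit.

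*Proof.* See Appendix B.

A *maneuver* is the part of a solution between a hit and the next exit. It lasts at most $T$, and its one or two flow intervals are its *legs*. It is *regular* if $d\ge\rho_3$ at the hit, and *successful* if $\|x\|=\ell-g$ at the exit. By Lemma 2, a regular maneuver can fail only by reaching $s=T$ or $\|P\nu\|=2\mu$.

The main difficulty is to bound the duration of a leg. The normal of a deforming obstacle need not turn monotonically, and (2) gives only Hölder continuity in time. Moreover, a plane section can move much faster than the obstacle itself. The next lemma deals with both effects.

**Lemma 3.** Under the hypotheses of Lemma 2, let $[t_0,t_1]$ be an initial portion of a leg of a regular maneuver. Let $p_0$ be the nearest obstacle point at $t_0$, and put $y=x-p_0$. Suppose that $b,\Delta>0$ satisfy
$$b\le\rho_3-V(t_1-t_0),\qquad \|y\|\le\Delta\ \text{ on }[t_0,t_1],\qquad \omega:=\mu\Delta/b<1/2,$$
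and that $\|x\|>\|p_0\|-b$ on $[t_0,t_1]$. Then $\|P\nu\|>2\mu$ and $\langle a,y\rangle\ge0$ on this interval, and
$$\Big(\sqrt{1-\omega^2}-\frac{3\mu L}{b}\Big)(t_1-t_0)\le L,\qquad L:=\pi\min\{D+\sigma,2\Delta\}.\tag{10}$$

*Proof.* See Appendix C.

**Theorem 1.** Let Assumptions 1 and 2 hold, and suppose that
$$V<\mu\le\frac{\sigma}{50(D+\sigma)}.$$
Choose $\bar m=1$, $\beta=1$, $g=\sigma/4$, $T=\sigma/(6\mu)$, and $\epsilon\le\sigma/300$ with $\rho_3\ge r_a$. Put $t_*=T+\sigma/(2(\mu-V))$. Then:

i) the set $\mathcal K$ is forward invariant;

ii) every maximal solution from $\mathcal K$ is defined for all $t\ge0$ and has finitely many jumps;

iii) the set $\mathcal A$ is globally asymptotically stable in $\mathcal K$, uniformly over admissible environments;

iv) every such solution satisfies $\|x(t)\|\le\|x(0)\|+t_*+8(D+\sigma)$, and it satisfies $\|x\|\le\epsilon$ and $\dot x=-x/\epsilon$ for all
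$$t\ge t_*+32\Big(1+\frac D\sigma\Big)\big(\|x(0)\|+t_*\big).$$

*Proof.* See Appendix D.

**Remark 1.** The case $V=0$ gives safety and global stability in the static settings of [5] and [7], with the whole space as workspace. Unlike the controller of [5], ours uses an upper bound on $D$. If the input is unconstrained, as in [5], then every finite obstacle speed can be handled. By rescaling time, any robot speed above $50(1+D/\sigma)$ times the obstacle speed is enough.

Far from the target, the traversal mode permits a much larger speed. Crossing the face of an obstacle takes time about $D$, during which the robot is carried back by about $VD$. After the turn, the robot quickly rounds the edge and gains about $\sigma$. The next theorem shows that no deformation makes this balance worse to leading order.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $\delta\in(0,1/2]$, and suppose that
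$$D\ge8000\,\sigma/\delta^2,\qquad V<\mu:=(1-\delta)\sigma/D .$$
Choose $\bar m=2$, $\beta=\delta/16$, $g=\beta\sigma$, $T=\sigma/\mu$, and $\epsilon\le\beta\sigma$ with $\rho_3\ge r_a$. Put $R_\delta=33D^2/(\delta\sigma)$. Then:

i) the set $\mathcal K$ is forward invariant, and all maximal solutions from it are Zeno-free and defined for all $t\ge0$;

ii) every such solution satisfies $\|x(t)\|\le R_\delta$ for all large $t$;

iii) if the obstacles always stay at least $R_\delta$ from the origin, then $\mathcal A$ is globally asymptotically stable in $\mathcal K$.

*Proof.* See Appendix E.

## VI. Limits on the Obstacle Speed

A *deterministic causal controller* assigns a $1$-Lipschitz trajectory to every initial position and environment. For a given initial position, two environments that agree on $[0,t]$ must produce trajectories that agree on $[0,t]$. Memory and computation are unrestricted.

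An obstacle point $q$ is *visible* from $x$ if the segment $[x,q)$ contains no obstacle point. The controller has *sensing range $R_s$* if the two trajectories agree on $[0,t]$ whenever, along one of them, the two environments have the same visible points within distance $R_s$ throughout $[0,t]$. A controller designed only for admissible environments is extended to others by stopping the robot once its observations fit no admissible environment.

The controller of Section IV belongs to this class, with $R_s=\sigma/2$, once its initial memory is fixed, jumps are given priority, and ties are broken by a fixed rule. Its flows are unique because $u$ is locally Lipschitz in $x$.

**Theorem 3.** Fix $\sigma>2r_a$, a number $R_0>0$, and a deterministic causal controller. In each of the following cases there are an admissible environment, whose obstacles stay at least $R_0$ from the origin, and a safe initial position with the stated property.

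i) Let $n\ge2$, let the sensing range be $R_s<D/2$, and let $V>\sigma/(D-2R_s)$. Then the obstacles are at most countably many rigid translating $(n-1)$-dimensional disks, and the trajectory is unsafe or tends to infinity.

ii) Let $n=2$, $D>\sigma$ and $V>2\sigma/(D-\sigma)$, with no restriction on sensing. Then the obstacles are finitely many moving segments of variable length, and the trajectory is unsafe or satisfies $\|x(t)\|\ge R_0$ for all $t$.

*Proof.* See Appendix F.

For a given task, the *critical speed* is the supremum of those $V$ for which one deterministic causal controller performs the task in all admissible environments and from all safe initial positions.

**Corollary 1.** The critical speed for safe convergence to the target lies between
$$\frac{\sigma}{50(D+\sigma)}\qquad\text{and}\qquad\frac{4\sigma}{D+\sigma}.$$
This holds in the plane with finitely many obstacles and unrestricted sensing. It also holds in every dimension $n\ge2$ with countably many obstacles and sensing range $\sigma/2$. In the latter setting, the critical speed for safety with bounded trajectories is $(1+O(\sqrt{\sigma/D}))\,\sigma/D$ as $D/\sigma\to\infty$.

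*Proof.* Theorem 1 gives the lower bound. If $V>1$, a point obstacle that starts at distance $r_a$ from the robot and moves toward it violates safety at once. This gives the upper bound for $D\le3\sigma$, and Theorem 3 gives it for $D>3\sigma$. The last assertion follows from Theorem 3(i) and from Theorem 2 with $\delta=90\sqrt{\sigma/D}$. ∎

Since $R_0$ is arbitrary in Theorem 3, the leading constant in Theorem 2(iii) cannot be improved by enlarging the free ball.

## VII. Sensor-Based Implementation Procedure

The controller needs an omnidirectional range sensor of radius $\sigma/2$. It repeats three steps.

1. Measure $x$ and the shortest range. If this range is below $\sigma/2$, it gives $d$, and its bearing gives $-\nu$.
2. Apply the jumps of Section IV-C until none is enabled. At most three are needed.
3. Apply (6) or (7), according to the mode.

The input may be discontinuous at jumps. Continuity, which is a feature of [5], is recovered by running the controller on a virtual point $z$ and following that point through a standard first-order filter.

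**Proposition 1.** In the setting of Theorem 1 or 2, choose $\epsilon$ and $\lambda>0$ so that $r_a+\lambda\le\rho_3$. Given a safe $x(0)$, put $z(0)=x(0)$ if $d(0,x(0))\ge r_a+\lambda$, and $z(0)=p+(r_a+\lambda)\nu$ otherwise. Let $z$ follow the hybrid closed loop, and apply $u=(z-x)/\lambda$ to the robot. Then $\|u\|\le1$, $u$ is $(2/\lambda)$-Lipschitz in time, the robot is safe, and
$$\limsup_{t\to\infty}\|x(t)\|\le\limsup_{t\to\infty}\|z(t)\|.$$
Global asymptotic stability is preserved whenever the corresponding theorem asserts it.

*Proof.* See Appendix G.

The robot stays inside the obstacle-free open ball of radius $d(t,z)$ about $z$. The obstacle point nearest to $z$ is therefore visible from $x$, and sensing range $\sigma/2+\lambda$ suffices.

## VIII. Conclusions

Safe global stabilization among separated convex obstacles remains possible, in every dimension, when the obstacles move and deform at speeds of order $\sigma/(D+\sigma)$. This order is optimal for deterministic controllers in the two settings of Corollary 1. For short-range sensing and countable obstacle families, the leading constant is one, both for bounded trajectories and for stabilization with a large free ball around the target.

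We have not determined the best constant when obstacles may come within $\sigma/2$ of the target. Randomized controllers and finite traps in dimension three or more are also left open.

## Appendix

### A. Proof of Lemma 1

Every $q'\in\mathcal O(t)$ satisfies $\langle\nu,x-q'\rangle\ge d$, and every $q\in\mathcal O(t')$ is within $V|t-t'|$ of such a point. This proves (1).

Applying (1) to the two nearest points $p,p'$ gives
$$\langle d\nu-d'\nu',\,p-p'\rangle\ge-(d+d')V|t-t'|.$$
Put $w=d\nu-d'\nu'$. Since $p-p'=x-x'-w$, we get $\|w\|^2\le\|w\|\|x-x'\|+(d+d')V|t-t'|$, which implies (2).

Finally, $d$ is $V$-Lipschitz in $t$, and it is $1$-Lipschitz and differentiable in $x$ with gradient $\nu$. Splitting its increment into a space increment and a time increment gives (3). ∎

### B. Proof of Lemma 2

Consider a flow with $d\le\rho_3$, so that $\kappa=1$. In mode $0$ we have $\langle\nu,u\rangle=\|\nu-\hat x\|/2\ge\beta/2>\mu$. In the other modes, (8) gives $\langle\nu,u\rangle=\mu$. Thus $\dot d\ge\mu-V$ by (3). Jumps do not change $d$, so (9) follows.

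For $m\ne0$ and $d\ge\rho_2$, the same formulas give $\dot d\le V-\mu<0$. Since hits occur at $d\le\rho_2$, the last assertion of the lemma follows.

Immediately after a hit,
$$d\le\rho_1-\epsilon,\qquad\|x\|=\ell,\qquad s=0,\qquad\|P\nu\|=1,\qquad\|\nu-\hat x\|\le\beta.$$
Every exit and turn condition therefore fails by a fixed margin. While $r_a\le d\le\rho_1$, the quantities $x,d,s,\hat x,\nu$ have a modulus of continuity in time that depends only on the constants and parameters, by (2) and (4). Hence no jump occurs within some fixed time $\tau_0>0$ after a hit. At most one turn and one exit can occur without an intervening hit. This proves the bound on the number of jumps.

A state outside $\mathcal J$ lies in the relative interior of $\mathcal F$, where the flow map is continuous, so a flow starts from it. A solution confined to a bounded time interval has finitely many jumps and bounded velocity. It thus has a limit in $\mathcal K$, from which it can flow or jump. Such a solution is not maximal. ∎

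### C. Proof of Lemma 3

A subscript $0$ denotes a value at $t_0$. The plane $\mathcal P=\operatorname{span}\{e,a\}$ contains $x_0$, $\nu_0$ and $u$. It therefore contains $p_0$, $x$ and $y$.

The nearest obstacle $\mathcal O(t)$ does not change during the leg. Put $\mathcal C(t)=\mathcal D_{d(t,x(t))}(\mathcal O(t))$. This convex set has $x(t)$ on its boundary, with outer normal $\nu$. It contains $\mathcal B_b(p_0)$, because $p_0$ is within $V(t-t_0)$ of $\mathcal O(t)$. It does not contain the origin, because $d<\sigma/2$.

*Step 1: the robot makes less than a half turn about $p_0$.* By (1),
$$b\le\langle\nu,y\rangle=\|P\nu\|\,\langle N,y\rangle.\tag{11}$$
Hence $\|P\nu\|\ge b/\Delta>2\mu$ and $c\ge\sqrt{1-\omega^2}$.

Write $e_\vartheta=e\cos\vartheta+a\sin\vartheta$. Let $\theta(t)$ and $\varphi(t)$ be continuous polar angles of $N$ and $y$, with common initial value $\theta_0\in[0,\pi]$. By (11), we have $|\theta-\varphi|<\pi/2$ and
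$$\|y\|^2\dot\varphi=\langle Jy,u\rangle\ge c\langle N,y\rangle-\frac{\mu\Delta}{\|P\nu\|}\ge(c-\omega)\langle N,y\rangle>0 .$$

The vector $-p_0=d_0\nu_0-\|x_0\|e$ has a polar angle $\varphi_*\in[\theta_0,\pi]$. Suppose that $\varphi=\varphi_*$ at some time. Then $x$ is on the ray from $p_0$ through the origin. Since $\mathcal C(t)$ contains $p_0$ and $x$ but not the origin, $x$ lies between $p_0$ and the origin. This gives $\|x\|=\|p_0\|-\|y\|\le\|p_0\|-b$, contrary to the hypothesis. Therefore
$$\theta_0\le\varphi<\pi,\qquad -\pi/2<\theta-\theta_0<3\pi/2.\tag{12}$$
In particular, $\langle a,y\rangle\ge0$.

*Step 2: the section changes slowly relative to its size.* Define
$$\mathcal S(t)=(\mathcal C(t)-p_0)\cap\mathcal P\cap\mathcal B_\Delta(0),\qquad h(\vartheta,t)=\max_{q\in\mathcal S(t)}\langle q,e_\vartheta\rangle .$$
The set $\mathcal S(t)$ contains $0$ and $y(t)$, and $N$ is an outer normal at $y(t)$. Each width $h(\vartheta,t)+h(\vartheta+\pi,t)$ is at most $\min\{D+\sigma,2\Delta\}$. Thus
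$$0\le h\le\Delta,\qquad h(\theta(t),t)=\langle y(t),e_{\theta(t)}\rangle,\qquad\int_0^{2\pi}h(\vartheta,t)\,d\vartheta\le L.\tag{13}$$

By (3) and (8), $|\dot d|\le\mu+V$. On unit vectors, the support function of $\mathcal C(t)-p_0$ is therefore $3\mu$-Lipschitz in $t$. It is also at least $b$. With $k=3\mu/b$, this implies
$$(1-k|t-t'|)(\mathcal C(t)-p_0)\subset\mathcal C(t')-p_0\qquad\text{when }k|t-t'|<1.$$
The same inclusion holds for $\mathcal S$. Consequently,
$$h(\vartheta,t')\ge(1-k|t-t'|)\,h(\vartheta,t),\tag{14}$$
and likewise with $t$ and $t'$ exchanged. So $h$ is $k\Delta$-Lipschitz in $t$. By (13) and (14), its integral over any fixed angular interval of length at most $2\pi$ is $kL$-Lipschitz in $t$.

*Step 3: a measure of progress.* We adapt the classical formula for arc length in terms of the support function. Set
$$G(\vartheta,t)=\int_{\theta_0}^{\vartheta}h(\vartheta',t)\,d\vartheta'+\langle y(t),Je_\vartheta\rangle,\qquad\Psi(t)=G(\theta(t),t).$$
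The function $\Psi$ is continuous, and $\Psi(t_0)=0$. Moreover,
$$\gamma(\vartheta,t):=\partial_\vartheta G=h(\vartheta,t)-\langle y(t),e_\vartheta\rangle$$
is the support function of $\mathcal S(t)-y(t)$. It is nonnegative, vanishes at $\vartheta=\theta(t)$, and is $(k\Delta+1)$-Lipschitz in $t$.

Fix $t$ and let $t'\downarrow t$. We have $\gamma(\theta(t'),t')=0$ and $\gamma(\theta(t),t')\le(k\Delta+1)(t'-t)$. Once $|\theta(t')-\theta(t)|\le\pi/2$, every intermediate $e_\vartheta$ is a combination of $e_{\theta(t)}$ and $e_{\theta(t')}$ with coefficients in $[0,1]$. Support functions are sublinear, so the same bound holds for $\gamma(\vartheta,t')$ at all intermediate angles. Since $\theta$ is continuous,
$$G(\theta(t'),t')-G(\theta(t),t')=o(t'-t).$$
On the other hand, $\langle\dot y,Je_{\theta(t)}\rangle=c$ at time $t$. By (12) and Step 2,
$$G(\theta(t),t')-G(\theta(t),t)\ge(c-kL)(t'-t)+o(t'-t).$$
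The lower right Dini derivative of $\Psi$ is thus everywhere at least $\sqrt{1-\omega^2}-kL$. It follows that
$$\Psi(t_1)\ge\big(\sqrt{1-\omega^2}-kL\big)(t_1-t_0).$$

*Step 4: the total progress is bounded.* Since $\langle y,e_\theta\rangle>0$,
$$\langle y,Je_\theta\rangle\le\langle y,e_\theta+Je_\theta\rangle=\int_\theta^{\theta+\pi/2}\langle y,e_\vartheta\rangle\,d\vartheta\le\int_\theta^{\theta+\pi/2}h\,d\vartheta .$$
Hence $\Psi\le\int_{\theta_0}^{\theta+\pi/2}h\,d\vartheta\le L$, by (12) and (13). Together with Step 3, this proves (10). ∎

### D. Proof of Theorem 1

Condition (5) holds, so Lemma 2 gives (i) and existence for all time.

We first note the implication
$$d\le\rho_1,\quad\|\nu-\hat x\|\le\chi\le1\quad\Longrightarrow\quad\|p\|\le\|x\|-(1-\chi)d.\tag{15}$$
Indeed, $\langle\nu,\hat x\rangle\ge1/2$, so $d^2<\|p\|^2\le\|x\|^2-d\|x\|+d^2$. Hence $\|x\|>d$, and $\|p\|\le\|x-d\hat x\|+\chi d$ gives (15).

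*Regular maneuvers succeed.* Put $\Lambda=D+\sigma$. A regular maneuver has one leg, of duration at most $T$. We apply Lemma 3 to the whole leg with $b=0.32\sigma$ and $\Delta=\Lambda$. Its hypotheses hold for the following reasons:

- $\rho_3-VT\ge0.49\sigma-\sigma/6>b$;
- $\|y\|\le d+D+VT\le\Lambda$;
- $\omega\le1/16$;
- $\|x\|\ge\ell-g>\|p_0\|-b$, since $\|p_0\|\le\ell$ by (15).

Here $L=\pi\Lambda$, and the bracket in (10) is at least $\sqrt{255/256}-3\pi/16>0.4$. The maneuver thus lasts less than $8\Lambda$, whereas $T\ge50\Lambda/6$. Also, $\|P\nu\|>2\mu$ throughout. The maneuver is therefore successful.

*Convergence.* By (9), $d\ge\rho_3$ from time $\sigma/(2(\mu-V))$ on. The timer then forces the solution to be in mode $0$, with $d\ge\rho_3$, at some time not exceeding $t_*$. At that time $\|x\|\le\|x(0)\|+t_*$, and all later maneuvers are regular.

During a flow in mode $0$ with $\|x\|\ge\epsilon$, formula (6) gives
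$$\frac{d}{dt}\|x\|=-(1-\kappa)-\kappa\frac{\|\nu-\hat x\|}{2}\le-\frac\beta2.\tag{16}$$
Each regular maneuver reduces $\|x\|$ by $\sigma/4$ in time less than $8\Lambda$. In both cases, the time spent is at most $32\Lambda/\sigma$ per unit decrease of $\|x\|$. The solution therefore reaches $\mathcal B_\epsilon(0)$ in mode $0$ after finitely many jumps, within the time stated in (iv). A regular maneuver moves the robot by less than $8\Lambda$, which gives the bound on $\|x(t)\|$.

In $\mathcal B_\epsilon(0)$ we have $d\ge\rho_1>\rho_2$ by (4). No further hit occurs, and $\dot x=-x/\epsilon$. This proves (ii) and (iv).

*Stability.* If $\|x(0)\|<\epsilon$, then $d>\rho_1$. A solution with $m\ne0$ can only exit, and afterwards $\dot x=-x/\epsilon$ forever. Together with the uniform estimates in (iv), this proves (iii). ∎

### E. Proof of Theorem 2

The parameters satisfy
$$\beta\le\frac1{32},\qquad\mu\le\frac\sigma D\le\frac{\beta^2}{30}\le\frac\beta{960},\qquad(1+16\beta)D\le T\le2D.$$
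So (5) holds, and Lemma 2 gives (i).

Put $R=2D^2/(\beta\sigma)=32D^2/(\delta\sigma)$. We show that every regular maneuver with $\ell\ge R$ is successful. Shift time so that the hit occurs at $t=0$. We use the elementary inequality
$$\|q+X\|\le\|q\|+\langle\hat q,X\rangle+\frac{\|X\|^2}{2\|q\|}.\tag{17}$$
We also use the following consequence of (1), applied at a time $t'\le t$ of the maneuver with $q=p(t)$:
$$\langle\nu(t'),x(t)-x(t')\rangle\le d(t)-d(t')+V(t-t').\tag{18}$$

*First leg.* Let this leg be $[0,t_1]$, and put $X=x-x(0)$. Since $\|X\|\le2D$, we have $\|\hat x-e\|\le4D/R\le\beta$. The definition of $\mathcal F_2$ then gives $\|\nu-e\|\le3\beta$. Hence $\|P\nu\|\ge1/2$ and
$$\langle a,JN\rangle=\langle e,N\rangle\ge\langle e,\nu\rangle\ge1-9\beta^2/2.$$
By (7), $\langle a,u\rangle\ge1-9\beta^2/2-4\mu\ge1-\beta$. On the other hand, $\|X\|\le d(0)+d(t)+D+VT\le D+2\sigma$. Therefore
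$$\langle a,X\rangle\ge0,\qquad t_1\le\frac{D+2\sigma}{1-\beta}\le(1+3\beta)D<T.$$
The leg thus ends with a successful exit or with a turn. We need only consider a turn, at which $\|\nu-\hat x\|=2\beta$.

Write $\nu(0)=e\cos\theta_0+a\sin\theta_0$, where $\cos\theta_0\ge1-\beta^2/2$ and $\sin\theta_0\ge0$. By (18),
$$\cos\theta_0\,\langle e,X(t_1)\rangle\le\langle\nu(0),X(t_1)\rangle\le\epsilon+Vt_1\le(1-\delta+4\beta)\sigma.$$
So $\langle e,X(t_1)\rangle\le(1-\delta+5\beta)\sigma$. The quadratic term in (17) is at most $2D^2/R=\beta\sigma$. Since $\delta=16\beta$,
$$\ell_1:=\|x(t_1)\|\le\ell+(1-10\beta)\sigma.\tag{19}$$

*Second leg.* Now $(e,a)$ denotes the new frame, and a subscript $1$ denotes a value at $t_1$. We have $\nu_1=e\cos\theta_1+a\sin\theta_1$, with $\cos\theta_1=1-2\beta^2$ and $\sin\theta_1\ge1.9\beta$. Put
$$y=x-p_1,\qquad\Delta=2\sigma/\beta,\qquad b=(1/2-4\beta)\sigma .$$
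Let $t_2$ be the last time in the leg such that $t_2-t_1\le\beta D$ and $\|y\|\le\Delta$ on $[t_1,t_2]$.

We check the hypotheses of Lemma 3 on this interval. We have $b\le\rho_3-V\beta D$. Since $b\ge3\sigma/8$, we also have $\omega\le1/180$. By (15), $\|p_1\|\le\ell_1-(1-2\beta)d_1\le\ell_1-b$. Thus (19) gives
$$\|p_1\|-b\le\ell_1-(1-8\beta)\sigma\le\ell-2\beta\sigma<\ell-g\le\|x\|.$$
The lemma applies, with $L\le4\pi\sigma/\beta$ and $3\mu L/b\le6\pi\omega<0.11$. It yields
$$\|P\nu\|>2\mu,\qquad\langle a,y\rangle\ge0,\qquad t_2-t_1<16\sigma/\beta<\beta D.$$

We next show that $\|y\|<\Delta$ on $[t_1,t_2]$. By (19), $\|x\|\ge\ell-g\ge\ell_1-\sigma$. Since $\ell_1\ge R/2$ and $\|x-x_1\|\le\beta D$, inequality (17) gives $\langle e,x-x_1\rangle\ge-(1+\beta)\sigma$. Adding $d_1\cos\theta_1\ge\beta\sigma$ shows that $\langle e,y\rangle\ge-\sigma$. By (18),
$$\cos\theta_1\langle e,y\rangle+\sin\theta_1\langle a,y\rangle=\langle\nu_1,y\rangle\le d+V(t-t_1)\le\sigma.$$
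It follows that $|\langle e,y\rangle|\le2\sigma$ and $0\le\langle a,y\rangle\le1.1\sigma/\beta$. Hence $\|y\|<\Delta$.

Both constraints defining $t_2$ are strict, so $t_2$ is the end of the leg. There $s\le(1+4\beta)D<T$ and $\|P\nu\|>2\mu$. The maneuver is successful.

*Conclusion.* As in Appendix D, all maneuvers are eventually regular. By (16) and the result just proved, the solution then reaches $\mathcal B_R(0)$ in mode $0$. A maneuver starting in this ball ends in $\mathcal B_{R+T}(0)$. A maneuver starting outside it ends closer to the origin, and flows in mode $0$ do not increase $\|x\|$.

From then on, $\|x\|\le R+T$ in mode $0$, and $\|x\|\le R+2T\le R_\delta$ at all times. This proves (ii). Under the hypothesis of (iii), every hit has $\ell\ge R_\delta-\sigma/2\ge R$. Every regular maneuver then succeeds, and the convergence and stability arguments of Appendix D apply. ∎

### F. Proof of Theorem 3

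We may assume that $R_0\ge\sigma/2$.

**Part (i).** Write points as $(y,z)\in\mathbb R^{n-1}\times\mathbb R$. Put $\tau=D-2R_s$, choose $w$ with $\sigma/\tau<w<V$, and put $w'=\sqrt{V^2-w^2}$. For $k\ge1$, disk $k$ is horizontal, has diameter $D$, and lies at height
$$z_k(t)=H-(k-1)\sigma+wt.$$
The horizontal position of its center is
$$c_k+\frac{w'}{w}\max\{0,H-z_k(t)\}\,\hat c_k,$$
where $c_k$ is chosen below and $\hat c_k$ is any unit vector if $c_k=0$.

The disks have speed at most $V$, and their heights keep them $\sigma$ apart. Each center has norm at least $\frac H2\min\{1,w'/w\}$. For large $H$, the disks thus stay $R_0$ from the origin, whatever the $c_k$ are. On $I_k=[(k-1)\tau,k\tau]$,
$$z_k(t)\ge H+(k-1)(w\tau-\sigma)\ge H,\tag{20}$$
so disk $k$ is centered at $(c_k,z_k(t))$ during $I_k$.

Start the robot at $(0,H+\sigma)$. If some finite family of such disks makes its trajectory unsafe, we are done. Otherwise, we choose the $c_k$ inductively so that the following holds in the environment made of disks $1,\dots,k$:

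$(\ast)$ For each $j\le k$, during $I_j$ the robot is above disk $j$ and satisfies $\|y-c_j\|\le D/2-R_s$.

Under $(\ast)$, disk $j$ hides every lower point within sensing range during $I_j$. Adding obstacles below disk $k$ therefore leaves the trajectory on $[0,k\tau]$ unchanged.

Suppose that $c_1,\dots,c_{k-1}$ have been chosen. Temporarily add the whole hyperplane $z=z_k(t)$, and let $c_k$ be the resulting horizontal position of the robot at the midpoint of $I_k$. During $I_k$ we have $\|y-c_k\|\le\tau/2=D/2-R_s$. The sensing ball then meets the hyperplane only inside disk $k$. Before $I_k$, the hyperplane is hidden. Replacing it by disk $k$ thus changes neither the observations nor the trajectory on $[0,k\tau]$. The robot begins $I_k$ above disk $k$, and safety keeps it there. This proves $(\ast)$.

In the environment containing all the disks, $(\ast)$ holds for every $j$. By (20), $z(t)\to\infty$.

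**Part (ii).** Choose $\sigma<\sigma'<D'<D$ and $V'<V$ such that
$$\tau:=(D'-\sigma')/2>\sigma'/V'.$$
Put $W=D'+\sigma'$. Choose an even integer $M$ so large that, with $Z=M\sigma'$,
$$T_r:=(3W+Z)/V'<(M-1)\tau.\tag{21}$$
Choose integers $Q\ge2T_r/W+6$ and $\bar N>2Q+1$. We first work on the flat cylinder with horizontal coordinate $y$ modulo $\bar NW$ and height $z$.

*The wall.* For every column $j$ modulo $\bar N$ and every row $k$ with $-QM\le k<(Q+2)M$, take the horizontal segment of length $D'$ centered at
$$\big(jW+(-1)^kW/4,\ k\sigma'\big).$$
It contains its *anchor* $(jW,k\sigma')$. Its horizontal distance from the anchors of other columns is at least $(D'+3\sigma')/4>\sigma'$. The gaps in a row have width $\sigma'$, and the gaps of consecutive rows are horizontally at least $W/2-\sigma'=\tau$ apart. The *tile* $(j,l)$ consists of the obstacles of column $j$ in rows $lM,\dots,(l+1)M-1$.

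*One round.* The motion consists of rounds of duration $T_r$. At the start of a round, select $Q$ consecutive columns whose anchors extend at least $T_r+W$ to each side of the robot. Renumber the columns so that these are $-Q,\dots,-1$. The tiles $(-i,0)$, $1\le i\le Q$, form the *patch*.

The boundaries of the lattice rectangles $[-i,i]\times[-i,i+1]$, $1\le i\le Q$, are disjoint cycles of tiles. We shift each cycle clockwise by one position, which lifts the patch by $Z$. Each tile on a cycle makes either a horizontal or a vertical move. The shift has five stages, all at speed at most $V'$.

1. Every segment outside the patch shrinks to its anchor, in time $W/V'$.
2. The horizontally moving tiles advance by $W/2$, in time $W/(2V')$.
3. The vertically moving tiles advance by $Z$, in time $Z/V'$.
4. The horizontally moving tiles advance by the remaining $W/2$, in time $W/(2V')$.
5. Every point grows into the wall segment of its current anchor, in time $W/V'$.

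Since $M$ is even, the lifted patch matches the wall. Each round thus restores the wall, up to a relabeling of the obstacles.

*Separation.* Outside stage 3, all obstacles lie on rows, so it suffices to compare obstacles in the same row. In stages 1 and 5 they are subsets of distinct wall segments. In stages 2 and 4, only tile rows $l\le-1$ and $l\ge2$ contain moving obstacles, and these rows consist of points. The moving points of one row belong to one side of one cycle and move together. They remain at least $W/2$ from the other points of that row.

In stage 3, the moving tiles of a column form a contiguous stack. This stack translates into the corner vacated in stage 2. Points waiting halfway between columns are horizontally $W/2>\sigma'$ from all columns, and vertically at least $\sigma'$ from the patch. The patch moves rigidly, and each of its segments is horizontally more than $\sigma'$ from the points in other columns. The separation is therefore at least $\sigma'$ throughout.

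*Passage to the plane.* Put $R=\bar NW/(2\pi)$ and use the map
$$(y,z)\mapsto(R+z)\big(\cos(y/R),\sin(y/R)\big).$$
Replace the image of each segment, which is an arc, by its chord. The wall occupies a band of heights independent of $\bar N$. As $\bar N\to\infty$, the metric distortion of the map on subsets of the band of bounded diameter tends to zero. Distant points remain distant, and the Hausdorff distance between each arc and its chord tends to zero.

For large $\bar N$, every motion described above therefore gives an admissible environment that stays $R_0$ from the origin. Also $R\ge R_0$, and a safe robot never touches an arc, since $r_a>0$. While $z\ge0$, the robot satisfies $|\dot y|\le1$.

*The robot cannot pass.* Start the robot at a safe position above the wall. By causality, its position at the start of a round is determined by the earlier rounds. The construction thus defines a single environment.

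Suppose that the trajectory is safe and that $z\ge Z$ at the start of a round. To reach the level of the bottom row of the patch, the robot must meet the levels of its $M$ rows in turn. It cannot leave the horizontal extent of the patch before then, so each meeting takes place in a gap. This takes time at least $(M-1)\tau$, which exceeds $T_r$ by (21).

The robot thus stays above the bottom row of the patch during the whole round. Hence $z>0$ throughout, and $z>Z$ at the end. By induction, $\|x(t)\|>R\ge R_0$ for all $t$. ∎

### G. Proof of Proposition 1

The initialization gives $\|z(0)-x(0)\|\le\lambda$ and $d(0,z(0))\ge r_a+\lambda$. We have $\lambda\dot u=\dot z-u$ with $\|\dot z\|\le1$. Hence $\|u\|\le1$ for all time, and $\|\dot u\|\le2/\lambda$ almost everywhere.

By (9), $d(t,z(t))\ge r_a+\lambda$. Since $\|z-x\|\le\lambda$, the robot is safe. Finally,
$$x(t)=\exp(-t/\lambda)\,x(0)+\frac1\lambda\int_0^t\exp\big(-(t-t')/\lambda\big)\,z(t')\,dt',$$
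which gives the bound on the upper limit. Near the origin $z(0)=x(0)$, so the same formula transfers stability from $z$ to $x$. ∎
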